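# Exact Linear Time-Varying Models of Mechanical Systems from the Configuration and One Generic Velocity Reading

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many velocity sensors are needed to embed the dynamics of a mechanical system, exactly and in finite dimension, in a linear time-varying (LTV) system with measured coefficients. The configuration is measured, the applied forces are arbitrary but known, and any damping is known and linear. For every smooth inertia matrix, any number of degrees of freedom, and any compact workspace, one generic scalar velocity reading suffices. The LTV system is uniformly completely observable whenever the velocity and the inputs are bounded, so its Kalman filter is globally exponentially stable without persistent excitation. Undamped systems with no velocity reading are studied next. With two degrees of freedom, an exact model exists on every connected orientable configuration space other than a closed surface of genus at least two. With three or more, a generic inertia matrix admits no smooth model that is valid for all forces and returns the velocity linearly, even on an arbitrarily small workspace. For such systems the least number of velocity readings is exactly one.

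## I. Introduction

Navigation filters that converge from any initial estimate are much easier to design for linear models than for nonlinear ones. Morgado, Batista, Oliveira, and Silvestre [1] showed that the position of a vehicle with an acoustic array and a Doppler velocity log can be estimated, in an unknown current, from a model that is linear and yet exact. Two devices make this possible. A few nonlinear functions of the state, among them the squared speed of the current, become additional states, and the system matrices are allowed to depend on the sensor readings. Related designs are found in [2], [3], and the construction has been extended to all linear plants with quadratic outputs [4].

In these works the motion is described by linear equations, and the nonlinearity lies in the sensors. Consider instead a vehicle carrying a manipulator, or any other mechanism, whose configuration is measured but whose velocity must be inferred from its dynamics. The Coriolis and centripetal terms are quadratic in the unknown velocity. Taking them as new states produces cubic terms, then quartic terms, and the procedure does not appear to end. The question is whether the method of [1] can be carried from kinematics to dynamics, and at what cost in sensors.

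Exact linear models with input-dependent coefficients were characterized in [5]. Output injection with a constant state matrix was studied in [6], and output-dependent matrices without added states in [7]. The immersion of [8] applies widely but retains nonlinear terms in the state. For mechanical systems, the established approach removes the quadratic terms by a linear change of velocities [9], [10]. This is possible precisely when the Killing fields of the inertia metric span the tangent space, which for two degrees of freedom means constant curvature [11]. The closest work is [12, Sec. 4.5], where state augmentation is carried out for two particular robots and the general mechanical case is left unanswered. Globally convergent nonlinear speed observers that use only the configuration are known [13], but they do not provide a linear model.

The main contribution of this paper is an answer in three parts.

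1. For every smooth mechanical system with known forces and known linear damping, on a compact workspace, one generic velocity reading yields an exact LTV model. Its Kalman filter converges globally and exponentially whenever the velocity and inputs are bounded (Theorems 3–5). No measured signal is differentiated.
2. An undamped system with two degrees of freedom needs no velocity reading if its configuration space is connected, orientable, and not a closed surface of genus at least two (Theorem 6). On those surfaces no model that is polynomial in the velocity can do without the reading (Theorem 8).
3. With three or more degrees of freedom and a generic inertia matrix, no smooth augmentation valid for all forces can do without the reading (Theorem 10).

The first part rests on solving an underdetermined linear differential equation by differentiation and linear algebra alone, an idea due to Gromov [14, Sec. 2.3.8]. The second uses classical isothermal coordinates and an argument from the theory of polynomial first integrals [15]. The third uses a conformal counterpart, proved here, of the theorem of Kruglikov and Matveev that generic metrics have no nontrivial polynomial integrals [16].

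Section II states the problem. Section III constructs the LTV model, proves its observability, and derives the filter. Section IV treats the case without a velocity reading, Section V gives two examples, and Section VI concludes the paper.

## II. Problem framework

Let $Q$ be a smooth configuration manifold of dimension $n$, and let $g$ be the Riemannian metric given by the inertia matrix. The kinetic energy is $H=\frac12 g(v,v)$. In coordinates, the system is

$$
\dot q=v,\qquad \dot v=-\Gamma(q)(v,v)+D(t)v+u(t),\qquad w=\theta(q,v). \tag{1}
$$

Here $\Gamma$ collects the Christoffel symbols of $g$. The acceleration $u(t)$ accounts for actuators, gravity, and all other known forces. The linear map $D(t)$ accounts for viscous and gyroscopic forces, and the system is called *undamped* if $D=0$. Both inputs are piecewise continuous.

The scalar reading $w$ is linear in the velocity, so $\theta$ is a smooth one-form. Examples are a Doppler beam, a tachometer, and a single-axis rate gyro. The known signals are $q$, $w$, $u$, and $D$.

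A *form of degree $k$* is a smooth function of $(q,v)$ that is a homogeneous polynomial of degree $k$ in $v$. The geodesic vector field

$$
X=v\cdot\partial_q-\Gamma(q)(v,v)\cdot\partial_v
$$

maps forms of degree $k$ to forms of degree $k+1$. Along (1), any function $a(q,v)$ satisfies

$$
\dot a=Xa+(u+Dv)\cdot\partial_v a. \tag{2}
$$

The second term does not raise the degree in $v$, so the whole difficulty lies in $X$.

**Definition 1.** An *exact augmentation* on an open set $U\subset Q$ consists of a smooth map $\varphi:TU\to\mathbb R^N$ and smooth matrix functions $A$ and $L$ such that $z=\varphi(q,v)$ satisfies

$$
\dot z=A(q,w,u,D)\,z,\qquad v=L(q)\,z \tag{3}
$$

along every solution of (1) in $U$, for every input. It is *position-only* if $A$ does not depend on $w$. For undamped systems, (3) is required only for $D=0$.

Affine terms are covered by taking one component of $\varphi$ equal to $1$. The problem is to find an exact augmentation near a compact workspace $\Omega\subset Q$, together with a linear output that makes (3) uniformly completely observable. If $Q$ is compact, one may take $\Omega=Q$.

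Throughout, $y=(y_1,\dots,y_m):Q\to\mathbb R^m$ is a fixed embedding and $\eta_k=Xy_k$, so that $\dot y_k=\eta_k$. Spaces of metrics and one-forms carry the compact-open $C^\infty$ topology.

## III. Filter design

Section III-A introduces the condition on the sensor and shows that it is generic. The augmentation is constructed in Section III-B, its observability is analyzed in Section III-C, and the filter is given in Section III-D. Nothing in this section requires $\Gamma$ to come from a metric, so it may also contain known forces that are smooth quadratic forms in $v$.

### A. Sensor condition

Let $\theta_j=X^j\theta$. This form of degree $j+1$ is the $j$-th derivative of the reading along free motion. Being polynomial in $v$, it can be evaluated at complex velocities.

**Assumption 1.** There is an integer $r\ge1$ such that, for each $q\in\Omega$, the only common complex zero of $\theta_0(q,\cdot),\dots,\theta_r(q,\cdot)$ is the origin.

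This is a property of the sensor and the mechanism, and it places no restriction on the trajectory. The following lemma shows that it can be met for every mechanism.

**Lemma 1.** *For every $\Gamma$ and every compact $\Omega$, the one-forms that satisfy Assumption 1 with $r=2n-1$ form an open and dense set. The same holds among exact one-forms, that is, among sensors that read the rate of change of a function of the configuration.*

*Proof.* Openness follows from the compactness of the set of complex tangent lines over $\Omega$.

For density, fix $\theta$. Let $\Theta$ be the finite-dimensional space of one-forms $d(P\circ y)$, with $P$ a real polynomial of degree at most $2n$. For a point $q$ and a complex tangent vector $\nu\ne0$, consider the equations

$$
X^j(\theta+\vartheta)(q,\nu)=0,\qquad j=0,\dots,2n-1, \tag{4}
$$

which are affine in $\vartheta\in\Theta$.

Use $n$ of the functions $y_k-y_k(q)$ as local coordinates. If $\rho$ is a real homogeneous polynomial of degree $j+1$ in these coordinates, then $X^i(d\rho)(q,\nu)$ vanishes for $i<j$ and equals $(j+1)!\,\rho(\nu)$ for $i=j$. If $\nu$ is real, $\rho(\nu)$ takes every real value. If $\nu$ is not a multiple of a real vector, there are real linear functions with $l_1(\nu)=1$ and $l_2(\nu)=\mathrm i$, so real combinations of $l_1^{j+1}$ and $l_1^jl_2$ take every complex value.

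By this triangular structure, (4) has real codimension $2n$ for real lines and $4n$ for the others. The corresponding pairs $(q,[\nu])$ form manifolds of dimensions $2n-1$ and $3n-2$. In both cases the triples $(q,[\nu],\vartheta)$ satisfying (4) form a manifold of dimension less than $\dim\Theta$, whose projection to $\Theta$ has measure zero. Hence $\theta+\vartheta$ satisfies Assumption 1 for almost every $\vartheta$. ∎

### B. State augmentation

The growth of the degree would stop at degree $K$ if the forms $S$ of that degree with $XS=0$ spanned all homogeneous polynomials of degree $K$ at each point. Such first integrals are rarely available. With a velocity reading it is enough to have

$$
XS=\theta R \tag{5}
$$

for a form $R$ of degree $K$, since the factor $\theta$ can then be replaced by the measured number $w$. Equation (5) turns out to have many solutions.

Macaulay's bound [17] is used in the following form. If homogeneous polynomials of degree at most $d$ in $n$ variables have no common complex zero but the origin, their ideal contains every homogeneous polynomial of degree at least $n(d-1)+1$. For real polynomials the multipliers may be taken real.

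**Lemma 2.** *Let Assumption 1 hold and set $K=nr$. For every $q_0\in\Omega$ and every homogeneous polynomial $S_*$ of degree $K$ on $T_{q_0}Q$, there are forms $S$ and $R$ of degree $K$ on $Q$ that satisfy (5) and $S(q_0,\cdot)=S_*$.*

*Proof.* Take coordinates centered at $q_0$, on a neighborhood where the condition of Assumption 1 still holds. An approximate first integral is constructed first and then corrected.

*Step 1.* Let $E=v\cdot\partial_q$ and $F=q\cdot\partial_v$ act on polynomials in $(q,v)$. They are adjoint for the inner product in which the monomials are orthogonal and $\|q^\alpha v^\beta\|^2=\alpha!\,\beta!$. On polynomials of degree $i$ in $q$ and $K+1$ in $v$,

$$
EF=FE+(K+1-i)I,
$$

which is positive definite for $i\le K$. Therefore $E$ maps the polynomials of bidegree $(i+1,K)$ onto those of bidegree $(i,K+1)$ for $i\le K$.

The operator $X-E$ does not lower the order of vanishing at $q=0$. Starting from $S_*$, one can thus add terms of bidegrees $(1,K),\dots,(r,K)$ that cancel, in turn, the Taylor terms of orders $0,\dots,r-1$ in the image under $X$. Multiplying by a cutoff function equal to $1$ near $q_0$ gives a form $S_0$, compactly supported in the neighborhood, with

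$$
S_0(q_0,\cdot)=S_*,\qquad XS_0=O(|q|^r).
$$

*Step 2.* Consider the bundle map $(a_0,\dots,a_r)\mapsto\sum_j a_j\theta_j$, where $a_j$ has degree $K-j$. By Macaulay's bound with $d=r+1$, it is onto the forms of degree $K+1$ at each point. It therefore has a smooth, pointwise linear right inverse, and

$$
XS_0=\sum_{j=0}^r a_j\theta_j,\qquad a_j=O(|q|^r), \tag{6}
$$

where the $a_j$ are compactly supported in the neighborhood.

*Step 3.* Since $X\theta_j=\theta_{j+1}$, the product rule gives the telescoping identity

$$
a_j\theta_j=X\Big(\sum_{i=0}^{j-1}(-1)^i(X^ia_j)\,\theta_{j-1-i}\Big)+(-1)^j(X^ja_j)\,\theta. \tag{7}
$$

Define

$$
S=S_0-\sum_{j=1}^r\sum_{i=0}^{j-1}(-1)^i(X^ia_j)\,\theta_{j-1-i},
\qquad
R=\sum_{j=0}^r(-1)^jX^ja_j .
$$

Both are forms of degree $K$, and they extend by zero to $Q$. Equations (6) and (7) give (5). Finally, $X^ia_j=O(|q|^{r-i})$ vanishes at $q_0$ for $i\le r-1$, so $S(q_0,\cdot)=S_*$. ∎

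The main result follows.

**Theorem 3.** *Under Assumption 1, the system (1) has an exact augmentation on a neighborhood of $\Omega$. Its components are polynomials of degree at most $K=nr$ in $v$, and $A$ is affine in $(w,u,D)$. In particular, for every inertia matrix and an open dense set of sensors, degree $n(2n-1)$ suffices.*

*Proof.* By Lemma 2, at each point of $\Omega$ finitely many solutions of (5) span the homogeneous polynomials of degree $K$. They also span at nearby points. By compactness, there are solutions $(S_i,R_i)$, $i=1,\dots,M$, such that the $S_i$ span at every point of a neighborhood $U$ of $\Omega$.

Let $\varphi$ be the list

$$
\eta^\alpha,\quad y_k\eta^\alpha\quad(|\alpha|\le K-1,\ 1\le k\le m),\qquad S_1,\dots,S_M. \tag{8}
$$

Since $y$ is an embedding, the $\eta_k$ span the linear functions on each tangent space. Hence, for every $q\in U$, the list (8) spans all polynomials of degree at most $K$ on $T_qQ$.

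Choose a smooth right inverse of this surjective bundle map. It assigns to each such polynomial $a$ a row vector $\langle a\rangle_q$, linear in $a$, with

$$
a(v)=\langle a\rangle_q\,\varphi(q,v)\quad\text{for all }v\in T_qQ. \tag{9}
$$

Define the rows of $A$ as

$$
\begin{aligned}
&\big\langle Xa+(u+Dv)\cdot\partial_va\big\rangle_q &&\text{for the entries }a=\eta^\alpha,\ y_k\eta^\alpha,\\
&w\langle R_i\rangle_q+\big\langle(u+Dv)\cdot\partial_vS_i\big\rangle_q &&\text{for the entries }S_i.
\end{aligned} \tag{10}
$$

Inside the brackets $v$ is the polynomial variable, and every bracketed polynomial has degree at most $K$. Thus $A$ is well defined, smooth in $q$, and affine in $(w,u,D)$. Equations (2), (5), and (9) give $\dot z=Az$. Applying (9) to the linear functions of $v$ gives $L$. The last assertion follows from Lemma 1. ∎

### C. Observability analysis

An exact model need not be observable, because the nonlinear relations among the entries of (8) are not imposed on its solutions. The relations that are linear for fixed $q$ can, however, be used as outputs.

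Write $z[a]$ for the component of $z\in\mathbb R^N$ that corresponds to the entry $a$ of (8), and define

$$
C(q)z=\Big(z[1];\ \big(z[a]-\langle a\rangle_qz\big)_{a\text{ in }(8)}\Big). \tag{11}
$$

By (9), the true state satisfies $C(q)z=c_0$, where $c_0=(1,0,\dots,0)^T$.

**Assumption 2.** For some $b>0$ and all $t\ge0$, $q(t)\in\Omega$ and $|v(t)|,|u(t)|,\|D(t)\|\le b$.

The bound $b$ is not used in the design. The inputs may be discontinuous, and the mechanism may remain at rest.

**Theorem 4.** *Under Assumptions 1 and 2, the pair (10), (11) is uniformly completely observable. More precisely, for every $T>0$ there are $\alpha_1,\alpha_2>0$, common to all motions satisfying Assumption 2, such that every solution of $\dot z=Az$ obeys*

$$
\alpha_1|z(t)|^2\le\int_t^{t+T}|C(q(s))z(s)|^2\,ds\le\alpha_2|z(t)|^2,\qquad t\ge 0. \tag{12}
$$

*Proof.* The upper bound holds because $A$ and $C$ are bounded.

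For the lower bound, let $a=\eta^\alpha$ with $|\alpha|\le K-1$. By (10), the row of $A$ for $y_ka$ equals $\langle\eta_ka\rangle_q$ plus $y_k(q)$ times the row for $a$. Every solution of $\dot z=Az$ therefore satisfies

$$
\frac{d}{dt}\big(z[y_ka]-y_k(t)\,z[a]\big)=\langle\eta_ka\rangle_{q}\,z-\dot y_k(t)\,z[a], \tag{13}
$$

where $y_k(t)=y_k(q(t))$. The inputs and the reading $w$ do not appear in (13).

Suppose that no $\alpha_1$ exists. After shifting time, there is a sequence of motions on $[0,T]$, and of solutions with $|z(0)|=1$, along which the integral in (12) tends to zero. The functions $y$, $\dot y$, and $z$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. The limit satisfies $|z(0)|=1$, $Cz\equiv0$, and the integral form of (13).

From $Cz\equiv0$,

$$
z[y_ka]=\langle y_ka\rangle_qz=y_k(t)\langle a\rangle_qz=y_k(t)\,z[a].
$$

Hence (13) reduces to

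$$
\langle\eta_ka\rangle_qz=\dot y_k(t)\,\langle a\rangle_qz .
$$

Also $\langle1\rangle_qz=z[1]=0$. Induction on $|\alpha|$ now gives $\langle\eta^\alpha\rangle_qz=0$ for all $|\alpha|\le K$. These monomials span the polynomials of degree at most $K$ on $T_qQ$, so $z[a]=\langle a\rangle_qz=0$ for every entry of (8). This contradicts $|z(0)|=1$. ∎

### D. Kalman filter

For a chosen rate $\gamma>0$, consider the filter

$$
\begin{aligned}
\dot{\hat z}&=A\hat z+PC^T(c_0-C\hat z),\qquad \hat v=L\hat z,\\
\dot P&=(A+\gamma I)P+P(A+\gamma I)^T-PC^TCP+I,\qquad P(0)=I.
\end{aligned} \tag{14}
$$

The following classical result is used [18], [3]. If $(A_1,C)$ is bounded and uniformly completely observable, the solution of $\dot P=A_1P+PA_1^T-PC^TCP+I$, $P(0)=I$, is bounded, and $\dot e=(A_1-PC^TC)e$ is uniformly exponentially stable. The constants depend only on the bounds on the matrices and on the observability constants.

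Since sensor errors enter the matrices of (14), they are included in the statement.

**Theorem 5.** *Under Assumptions 1 and 2, for every $\gamma>0$ there are $c,\delta_0>0$ with the following property. Suppose that (14) is driven by piecewise continuous readings within a distance $\delta\le\delta_0$ of $(q,w,u,D)$. Then, for every $\hat z(0)\in\mathbb R^N$,*

$$
|\hat z(t)-z(t)|\le c\,e^{-\gamma t}|\hat z(0)-z(0)|+c\,\delta, \tag{15}
$$

*where $z=\varphi(q,v)$. In particular, with exact readings the filter is globally exponentially stable and $\hat v-v\to0$ at rate $\gamma$.*

*Proof.* Let $\tilde A$ and $\tilde C$ be the matrices evaluated at the readings. By smoothness, they differ from $A$ and $C$ by $O(\delta)$. The Gramians over windows of length $T$ then differ by $O(\delta)$ as well, so $(\tilde A,\tilde C)$ is uniformly completely observable for small $\delta_0$. The same is true of $(\tilde A+\gamma I,\tilde C)$, whose transition matrix differs by a scalar exponential.

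By the quoted result, $P$ is bounded, and the transition matrix of $\tilde A-P\tilde C^T\tilde C$ from time $s$ to time $t$ is $O(e^{-\gamma(t-s)})$. The error $e=\hat z-z$ satisfies

$$
\dot e=(\tilde A-P\tilde C^T\tilde C)e+(\tilde A-A)z+P\tilde C^T(C-\tilde C)z .
$$

Since $z$ is bounded, the last two terms are $O(\delta)$. Variation of constants gives (15). ∎

## IV. Position-only filters

This section examines when the velocity reading can be removed. The system is taken to be undamped throughout.

### A. Two degrees of freedom

For two degrees of freedom, the kinetic energy plays the role that the squared speed of the current plays in [1]. A vector field $\xi$ is *conformal* if $\mathcal L_\xi g=\sigma g$ for some function $\sigma$. For conformal fields $\xi_i$ with factors $\sigma_i$, the momenta $\pi_i=g(\xi_i,v)$ satisfy $X\pi_i=g(\nabla_v\xi_i,v)=\sigma_iH$. Hence

$$
\dot\pi_i=\sigma_i(q)H+g(\xi_i,u),\qquad \dot H=g(u,v). \tag{16}
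$$

**Theorem 6.** *Let (1) be undamped, with $n=2$. Let $U\subset Q$ be open, connected, orientable, and not a closed surface of genus at least two.*

*(i) There are conformal fields $\xi_1,\dots,\xi_k$ such that $\varphi=(1,y,\pi_1,\dots,\pi_k,H)$ is a position-only augmentation on $U$. One may take $k=2$ unless $U$ is a sphere.*

*(ii) Let $\Omega\subset U$. With the output defined in the proof, (12) and (15) hold along the motions that satisfy Assumption 2 and, for given $T,\mu>0$,*

$$
\int_t^{t+T}\sum_i\sigma_i(q(s))^2\,ds\ge\mu\quad\text{for all }t\ge0. \tag{17}
$$

*(iii) Unless $U$ is a torus, the fields can be chosen with $k\le6$ so that (17) holds for every motion in $\Omega$, for every $T>0$ and a suitable $\mu$.*

*Proof.* Suppose that the conformal fields $\xi_i$ span every tangent space. The map $G(q):v\mapsto\pi$ then has a smooth left inverse $L_0(q)$. Substituting $v=L_0\pi$ in (16) and in $\dot y=dy(v)$ gives a position-only augmentation. To find such fields, regard $U$ as a Riemann surface.

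If $U$ is noncompact, it admits a holomorphic immersion $f:U\to\mathbb C$ by the theorem of Gunning and Narasimhan [19]. Then $g=e^{\kappa}|df|^2$ for a smooth function $\kappa$. The lifts $\xi_1,\xi_2$ of the two coordinate fields are conformal and span, with $\sigma_i=\xi_i\kappa$. The lift $\xi_3$ of the dilation field has

$$
\sigma_3=2+(\operatorname{Re}f)\sigma_1+(\operatorname{Im}f)\sigma_2,
$$

so $\sigma_1,\sigma_2,\sigma_3$ never vanish together.

If $U$ is compact, uniformization makes it conformal to a flat torus or to the round sphere. On the torus, take the two translations. On the sphere, take a basis of the six-dimensional algebra of Möbius fields. These span, and at each point some combination of them is a dilation centered there, for which $\sigma\ne0$. This proves (i) and, by compactness of $\Omega$, (iii).

For (ii), take

$$
C(q)z=\big(z[1];\ z[y]-y(q)z[1];\ (I-GL_0)z[\pi]\big).
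$$

If the lower bound in (12) fails, pass to a uniform limit as in Theorem 4. The limit has $|z(0)|=1$ and $Cz\equiv0$, so $z[1]=0$ and $z[y]=0$. The equation for $z[y]$ gives $L_0z[\pi]=0$, and then $z[\pi]=GL_0z[\pi]=0$.

In the linear system the bounded input multiplies only $z[1]$ and $z[\pi]$, so its contribution vanishes in the limit. Thus $z[H]$ is constant and $\sigma_i(q(t))z[H]\equiv0$ for all $i$. By (17), $z[H]=0$, which is a contradiction. The proof of Theorem 5 now applies without change. ∎

### B. A necessary condition

A form $S$ is a *conformal Killing tensor* if $XS$ is divisible by $H$ on every tangent space. It is *trivial at $q$* if $S(q,\cdot)$ is itself divisible by $H(q,\cdot)$. The next lemma applies to all smooth augmentations, polynomial or not.

**Lemma 7.** *If the undamped system has a position-only augmentation on a nonempty open set $U$, then some open $V\subset U$ carries a conformal Killing tensor of degree $\ell\ge1$ that is not everywhere trivial. If the augmentation is polynomial in $v$, one may take $V=U$.*

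*Proof.* Work in a chart. Every $(q,v)$ is an initial condition, so taking $u=0$ and $u=e_k$ in (2) and (3) gives the identities

$$
X\varphi=A_0(q)\varphi,\qquad \partial_{v_k}\varphi=B_k(q)\varphi,\qquad L(q)\varphi=v, \tag{18}
$$

with smooth matrices $A_0$ and $B_k$.

It is shown first that $\varphi$ may be taken polynomial in $v$ on a smaller set. Fix $k$, and restrict to the open set where the algebraic multiplicity $l$ of the eigenvalue $0$ of $B_k(q)$ is minimal. There the characteristic polynomial is $s^l\chi(q,s)$, with $\chi$ smooth and $\chi(q,0)\ne0$.

Let $\mathcal N$ be the space of functions annihilated by a power of $\partial_{v_k}$, and $\mathcal E$ the space of functions annihilated by a power of $\chi(q,\partial_{v_k})$. Since $s$ and $\chi$ are coprime, $\mathcal N\cap\mathcal E=0$. Both spaces are preserved by $\partial_q$, by $\partial_v$, and by multiplication by the $v_j$ and by functions of $q$. Indeed, the commutator of each of these operators with either defining operator commutes with that defining operator. In particular, both spaces are preserved by $X$.

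Write $1=\alpha(q,s)s^l+\beta(q,s)\chi(q,s)$, where $\alpha$ and $\beta$ are polynomials in $s$ with smooth coefficients. Put $\varphi_0=(\beta\chi)(q,B_k)\varphi$. By the Cayley–Hamilton theorem, $\varphi_0\in\mathcal N$ and $\varphi-\varphi_0\in\mathcal E$, componentwise. Taking the $\mathcal N$-part of (18) shows that $\varphi_0$ satisfies the same identities, and it is polynomial in $v_k$. Repeat this for $k=1,\dots,n$. Each step multiplies by a matrix that depends only on $q$, so polynomial dependence on the earlier variables is preserved.

Now let $\varphi$ be polynomial in $v$ over $V$, with homogeneous parts $\varphi^{(j)}$. Let $\ell$ be the largest degree for which some component of $\varphi^{(\ell)}$ fails to be divisible by $H$ at some point. Since $L\varphi^{(1)}=v$, such a degree exists and $\ell\ge1$. By (18), $X\varphi^{(\ell)}=A_0\varphi^{(\ell+1)}$, which is divisible by $H$ everywhere. ∎

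This accounts for the exception in Theorem 6.

**Theorem 8.** *On a closed orientable surface of genus at least two, no metric admits a globally defined position-only augmentation that is polynomial in $v$.*

*Proof.* Let $S$ be a conformal Killing tensor of degree $\ell\ge1$. In an isothermal coordinate $\zeta$, with conjugate momentum $p_\zeta$, the energy is a positive multiple of $p_\zeta p_{\bar\zeta}$. Hence $S\equiv a\,p_\zeta^\ell+\bar a\,p_{\bar\zeta}^\ell$ modulo $H$, for a function $a$. Since $Xp_\zeta\equiv0$ modulo $H$, the coefficient of $p_\zeta^{\ell+1}$ in $XS$ is a nonzero multiple of $\partial a/\partial\bar\zeta$, and it must vanish.

Thus $a\,\partial_\zeta^{\otimes\ell}$ is a holomorphic section of the $\ell$-th power of the tangent bundle. That bundle has negative degree, so $a=0$ and $S$ is everywhere trivial. Lemma 7 completes the proof. ∎

### C. Three or more degrees of freedom

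For $n\ge3$ the obstruction is already local.

**Lemma 9.** *Let $n\ge3$, $\ell\ge1$, and $q_0\in Q$. For an open and dense set of metrics, every conformal Killing tensor of degree $\ell$ defined near $q_0$ is trivial at $q_0$.*

*Proof.* Use coordinates centered at $q_0$ and the momenta $p$, so that $X=\partial_pH\cdot\partial_q-\partial_qH\cdot\partial_p$. Let $\mathcal F_\ell$ be the space of homogeneous polynomials of degree $\ell$ in $p$ that have degree at most one in $p_1$. Division by $H$, as a polynomial in $p_1$, identifies forms modulo $H$ with $\mathcal F_\ell$-valued functions of $q$. Let $\mathcal D_gS$ be the remainder of $XS$. Since $XH=0$, conformal Killing tensors correspond to solutions of the first-order linear equation $\mathcal D_gS=0$.

Let $J_s(g)$ be the space of $s$-jets of $S$ at $0$ for which $\mathcal D_gS=O(|q|^s)$. Its dimension does not depend on the coordinates. The condition that $J_s(g)=0$ for some $s$ implies the conclusion. It is open, because it asks for the injectivity of a matrix that depends continuously on a finite jet of $g$. It remains to show that it is dense.

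Fix $g$, and choose coordinates such that $H(0,p)=H_0(p):=\frac12|p|^2$.

*Step 1: the formal solutions form a finite-dimensional space.* The principal part of $\mathcal D_g$ at $0$ is $\Sigma(\partial_q)$, where $\Sigma(\omega):\mathcal F_\ell\to\mathcal F_{\ell+1}$ is multiplication by $\omega\cdot p$ modulo $H_0$. For $n\ge3$ the quadric $H_0$ is irreducible over $\mathbb C$, so $\Sigma(\omega)$ is injective for every complex $\omega\ne0$.

By the Nullstellensatz, the ideal of maximal minors of $\Sigma(\omega)$ contains all monomials of some degree $s_0$. Each minor, as a differential operator, annihilates the solutions of $\Sigma(\partial_q)W=0$. Therefore

$$
\Sigma(\partial_q)W=0,\quad W\text{ homogeneous of degree at least }s_0\text{ in }q\quad\Longrightarrow\quad W=0. \tag{19}
$$

It follows that the truncation $J_s\to J_{s-1}$ is injective for $s\ge s_0$. Hence $\dim J_s(g)$ takes a constant value $\rho(g)$ for all $s\ge s_1$, for some $s_1\ge s_0$. For these $s$, truncation identifies the formal power series solutions with $J_s(g)$. It suffices to show that, if $\rho(g)>0$, an arbitrarily small perturbation of $g$ lowers $\rho$.

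*Step 2: choice of the perturbation.* Let $S$ be a nonzero formal solution, with lowest-order term $S_a$ of degree $a$ in $q$. Choose a real $q_1\ne0$ with $S_*:=S_a(q_1)\ne0$. For $O\in SO(n)$, set

$$
\nu=O(e_1+\mathrm ie_2),\qquad \omega=Oe_3,\qquad \Phi(O)=S_*(\nu).
$$

Every complex zero of $H_0$ is a multiple of such a $\nu$, and $H_0$ does not divide $S_*$. Hence $\Phi\not\equiv0$.

The derivatives of $\Phi$ along the left-invariant fields that rotate the planes $(1,3)$ and $(2,3)$ are constant multiples of $\omega\cdot\partial_pS_*(\nu)$. The derivative along their bracket, which rotates the plane $(1,2)$, is $\pm\mathrm i\ell\Phi$. Thus $\omega\cdot\partial_pS_*(\nu)\ne0$ on a nonempty open set of rotations. Choose $O$ in this set with $\omega\cdot q_1\ne0$, and rescale $\omega$ so that $\omega\cdot q_1=1$.

Let $h(p)=(Oe_1\cdot p)^2$, and let $Z(q)$ be the remainder of $h\;\omega\cdot\partial_pS_a(q)$ modulo $H_0$. The polynomial $Z(q_1)$ does not vanish at $\nu$. Every element of the range of $\Sigma(\omega)$ does, since $\omega\cdot\nu=0$. Hence $Z(q_1)$ is not in that range.

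Now define the matrix polynomial

$$
\Lambda=\det(\Sigma^T\Sigma)\,I-\Sigma\,\operatorname{adj}(\Sigma^T\Sigma)\,\Sigma^T .
$$

It is homogeneous of some degree $\kappa$ and satisfies $\Lambda\Sigma=0$. At a nonzero real argument, its kernel is the range of $\Sigma$. Consequently,

$$
\Lambda(\omega)Z(q_1)\ne0. \tag{20}
$$

*Step 3: the perturbation removes a solution.* Let $s>\max(s_1,a)$. Define $g'$ near $q_0$ by

$$
H'=H+\varepsilon(\omega\cdot q)^sh(p),
$$

and cut off the perturbation away from $q_0$. Let $S'$ be any formal series with lowest-order term $S_a$, and write $XS'=\lambda H+\mathcal D_gS'$. Then $\mathcal D_{g'}S'-\mathcal D_gS'$ is the remainder modulo $H'$ of

$$
\varepsilon\Big[(\omega\cdot q)^s(\partial_ph\cdot\partial_qS'-\lambda h)-s(\omega\cdot q)^{s-1}h\;\omega\cdot\partial_pS'\Big].
$$

Collecting the terms of lowest order gives

$$
\mathcal D_{g'}S'-\mathcal D_gS'=\varepsilon B_s+O(|q|^{s+a}),\qquad
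B_s=(\omega\cdot q)^sY-s(\omega\cdot q)^{s-1}Z. \tag{21}
$$

Here $Y$ is homogeneous of degree $a-1$ in $q$, is zero if $a=0$, and depends only on $S_a$ and $h$.

The value of $\Lambda(\partial_q)B_s$ at $q_1$ is a polynomial in $s$, and its coefficient of $s^{\kappa+1}$ is $-\Lambda(\omega)Z(q_1)$. By (20), $s$ can be fixed so large that $\Lambda(\partial_q)B_s\ne0$.

Let $\varepsilon\ne0$ be small, and suppose that $\rho(g')\ge\rho(g)$. The two metrics have the same $(s-1)$-jet, so $J_{s-1}(g')=J_{s-1}(g)$, a space of dimension $\rho(g)$. By (19), the formal solutions for $g'$ inject into this space, so they fill it. There is therefore a formal solution $S'=S+O(|q|^s)$ for $g'$. By (21),

$$
\mathcal D_g(S'-S)=-\varepsilon B_s+O(|q|^{s+a}).
$$

Since $B_s$ has degree $s+a-1$, (19) shows that $S'-S$ has no terms of degree below $s+a$. Its term $W$ of degree $s+a$ satisfies $\Sigma(\partial_q)W=-\varepsilon B_s$. Applying $\Lambda(\partial_q)$ gives $\Lambda(\partial_q)B_s=0$, which is a contradiction.

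Hence $\rho(g')<\rho(g)$ for all small $\varepsilon\ne0$. Finitely many such perturbations bring $\rho$ to zero. ∎

**Theorem 10.** *Let $n\ge3$. For a residual, and hence dense, set of inertia metrics on $Q$, the undamped system (1) has no position-only augmentation of any dimension on any nonempty open set. For these metrics and any nonempty compact $\Omega$, the least number of scalar velocity readings that permits an exact augmentation near $\Omega$ is exactly one.*

*Proof.* Intersect the open dense sets of Lemma 9 over all $\ell\ge1$ and all $q_0$ in a countable dense subset of $Q$. For a metric in the intersection, every locally defined conformal Killing tensor of positive degree is trivial on a dense subset of its domain. By continuity, it is trivial everywhere. Lemma 7 then excludes a position-only augmentation. One reading suffices by Lemma 1 and Theorem 3. ∎

## V. Examples

Consider first a two-link arm, or double pendulum, with joint angles $q_1,q_2$. Its inertia matrix has entries $m_{ij}(q_2)$, periodic in $q_2$, and determinant $\Delta(q_2)$. Let $\tau_1,\tau_2$ be the joint torques, gravity included. The metric is

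$$
g=m_{11}(dx_1^2+dx_2^2),\qquad
dx_1=dq_1+\frac{m_{12}}{m_{11}}dq_2,\qquad dx_2=\frac{\sqrt\Delta}{m_{11}}dq_2 .
$$

When $m_{11}$ is not constant, neither is the curvature, so no linear change of velocities removes the quadratic terms on the whole configuration space [11]. Nevertheless, with $\pi_1=m_{11}\dot q_1+m_{12}\dot q_2$ and $\pi_2=\sqrt\Delta\,\dot q_2$, Theorem 6 gives the five-state model

$$
\begin{aligned}
\dot q_1&=\frac{\pi_1}{m_{11}}-\frac{m_{12}\,\pi_2}{m_{11}\sqrt\Delta}, &
\dot q_2&=\frac{\pi_2}{\sqrt\Delta},\\
\dot\pi_1&=\tau_1, &
\dot\pi_2&=\frac{m_{11}'}{\sqrt\Delta}\,H+\bar\tau,\\
\dot H&=\frac{\tau_1\pi_1+\bar\tau\pi_2}{m_{11}}, &
\bar\tau&:=\frac{m_{11}\tau_2-m_{12}\tau_1}{\sqrt\Delta}.
\end{aligned}
$$

All coefficients are known from the encoders and the torques. Under Assumption 2, the model is uniformly completely observable whenever $m_{11}'(q_2(t))$ is persistently exciting. If the unwrapped joint angles stay bounded, adding the state $\pi_3=x_1\pi_1+x_2\pi_2$ removes this condition.

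Next, mount the arm on a rotating base with angle $q_0$ and torque $\tau_0$, in such a way that the kinetic energy gains the term $\frac12m_0(q_1,q_2)\dot q_0^2$. Let $p_0=m_0\dot q_0$, and let $\bar H$ be the total kinetic energy. With $\xi_i$, $\sigma_i$, and $\pi_i$ those of the planar arm,

$$
\begin{aligned}
\dot\pi_i&=\sigma_i\bar H-\tfrac12\Big(\frac{\sigma_i}{m_0}+\xi_i\big(m_0^{-1}\big)\Big)p_0^2+\tau(\xi_i), & \dot p_0&=\tau_0,\\
\dot{\bar H}&=\tau_1\dot q_1+\tau_2\dot q_2+\frac{\tau_0}{m_0}p_0, & \tfrac{d}{dt}(p_0^2)&=2\tau_0p_0 .
\end{aligned}
$$

These equations are affine in $(\pi_1,\pi_2,p_0,p_0^2,\bar H)$. Special mechanisms with three degrees of freedom can therefore do without the velocity reading, and the genericity restriction in Theorem 10 cannot be dropped.

## VI. Conclusions

State augmentation with measured coefficients extends from the kinematic models of sensor-based navigation to the dynamics of mechanical systems. On a compact workspace, with known forces and known linear damping, the configuration and one generic velocity reading yield an exact finite-dimensional LTV model for any inertia matrix. Its Kalman filter is globally exponentially stable whenever the velocity and inputs are bounded. For undamped systems, the reading can be dropped with two degrees of freedom under the topological conditions of Theorem 6, and it generically cannot be dropped with three or more.

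The number of states in Theorem 3 grows rapidly with $n$, and no attempt was made to minimize it. The filter tolerates small errors in its coefficients but is not claimed to be statistically optimal. Unknown parameters and drag that is not polynomial in the velocity are not covered.
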